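\documentclass[preprint,aps,prl]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\normalsize\bfseries}{\thesection}{0pt}{}[.]
\titlespacing{\section}{0pt}{\parskip+1ex}{2ex}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\Hf}{H_{\mathrm f}}
\newcommand{\f}{\mathrm f}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{How symplectic rigidity limits the speed of nanomechanical transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friction contracts phase space at a finite rate, so confining an inertial
particle takes time. We show that for Langevin--Kramers dynamics under
potential forces this time is governed by a symplectic embedding constant $c$,
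which can greatly exceed its estimate by volume. At any temperature, a potential
of bounded curvature that joins two Gaussian equilibria needs a time
$\tf>t_*=\tau\ln c$, where $\tau$ is the damping time. The energy scale of the
tail of its dissipation diverges at least as $1/(\tf-t_*)$. At low temperature
we consider several harmonic wells merged into one, judge the final state by the
exponential tail of its energy, and let the control frequencies grow more slowly
than the inverse temperature $\beta$. Then $t_*$ is the exact threshold, and
above it the optimal transport bound on the heat is sharp. In this regime,
erasing a bit stored in two isotropic wells takes a time $\tau\ln2$ in every
dimension $d\ge2$, which is $d$ times the volume bound, and the time needed to
make a planar trap round follows the Fibonacci staircase. Frequencies of order
$\beta$ suffice to approach the volume bound.
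\end{abstract}

\maketitle

Micromechanical oscillators and levitated particles are now used to erase
information and to switch rapidly between equilibria \cite{Dago,Raynal}. In
these devices inertia matters, while the control is a potential that acts on
position alone. One would like to know how fast such a control can complete a
transition, and how much heat it must release.

For overdamped dynamics the least heat is given by optimal mass transport
\cite{AMM}. Muratore-Ginanneschi and Schwieger \cite{MGS} posed the
corresponding problem for Langevin--Kramers dynamics with Maxwell--Boltzmann end
states. They proved that optimal transport still bounds the dissipation from
below, left the tightness of this bound open, and treated Gaussian end states
with quadratic potentials. Later work refined the bound \cite{DS,SMG} and
computed protocols perturbatively and numerically \cite{SBM,SLBM}. Less is known
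about whether a transition is possible at all. In one dimension, harmonic
controls cannot reach every Gaussian state \cite{WO}, and bounded stiffness
limits cooling \cite{OHDV}. For arbitrary potentials, the strongest restriction
on the duration that we know of is Liouville's: phase-space volume shrinks at
the rate $d/\tau$, and entropy can fall no faster.

In this letter we replace the volume bound by a stronger one and determine when
it is attained. The new threshold is $t_*=\tau\ln c$, where $c$ measures how
tightly the initial energy ellipsoids embed symplectically into the final one.
Theorem~\ref{th:gauss} shows that the Gaussian problem of \cite{MGS} has no
solution of bounded curvature for $\tf\le t_*$, and bounds the tail of the
dissipation for $\tf>t_*$. Theorem~\ref{th:low} gives the optimal error exponent
at low temperature for control frequencies $o(\beta)$. It also shows that this
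exponent and the transport bound on the heat are approached by the same
protocols. Theorem~\ref{th:stiff} shows that the condition $o(\beta)$ cannot be
relaxed to $O(\beta)$.

The values of $c$ that we quote come from symplectic topology
\cite{Gromov,MP,Biran,McS}. Non-squeezing has been applied before to
frictionless dynamics \cite{HS,Qin,Wiggins}, and the idea of quantifying it
through a Lipschitz constant appears in \cite{SSVZ}. Frictionless mechanical
flows are known to approximate all symplectic maps \cite{Turaev,KPS}, and to
rearrange densities freely in the $L^r$ sense \cite{KPS}, in the spirit of
Katok's lemma \cite{Katok}. The new points here are the control of thermal noise
at the exponential scale, the matching of all energy levels by a single
protocol, and the estimates on dissipation.

\section{Model}

We take unit mass, $\gamma=1/\tau$ and $d\ge2$. The state $x=(q,p)\in\R^{2d}$
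obeys
\begin{equation}\label{LK}
\dd q=p\,\dd t,\qquad \dd p=-\big(\gamma p+\partial_qU(q,t)\big)\dd t+\dd B ,
\end{equation}
where $B$ is a Brownian motion with variance $2\gamma t/\beta$ per component. A
\emph{protocol} is a potential on $\R^d\times[0,\tf]$, smooth in $q$ and
piecewise smooth in $t$, with $\|\partial_q^2U\|\le\Omega^2$ for some finite
$\Omega$. We call $\Omega$ its \emph{frequency}. The dissipation along a
trajectory and the mean heat are
\[
\mathcal E=\gamma\int_0^{\tf}|p|^2\dd t,\qquad
\mathcal Q=\langle\mathcal E\rangle-\frac{\gamma d\,\tf}{\beta}.
\]

Given positive definite matrices $K_1,\dots,K_N,K_\f$, put
\[
\|x\|_j^2=\tfrac12|p|^2+\tfrac12\,q\cdot K_jq,\qquad D_j=\{\|x\|_j\le1\},
\qquad j=1,\dots,N,\f .
\]
The target is the Gibbs density $\rho_\f$ of the harmonic trap
$\Hf=\|x\|_\f^2$. The initial density is $Z^{-1}e^{-\beta H_\iota}$, where
$H_\iota=|p|^2/2+U_\iota(q)$ and $U_\iota$ is continuous and grows at least
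quadratically. We write $X_E=\{H_\iota\le E\}$ and assume that there are $N$
harmonic wells up to some energy $E_0>0$. That is, $X_{E_0}$ is the disjoint
union of the ellipsoids $a_j+\sqrt{E_0}\,D_j$, on which
$H_\iota=\|x-a_j\|_j^2$. Points of configuration space, such as the centres
$a_j$, are identified with states at rest. As $\beta\to\infty$, well $j$ has
weight $\pi_j=|D_j|/\sum_{k=1}^N|D_k|$, where $|\cdot|$ is volume.

A map is symplectic if it preserves $\varpi=\sum_k\dd q_k\wedge\dd p_k$. Define
\begin{align*}
c&=\inf\{\lambda:\ D_1\sqcup\dots\sqcup D_N\text{ embeds symplectically into }
\sqrt\lambda\,D_\f\},\\
c_\vol&=\Big(\sum_{j=1}^N|D_j|/|D_\f|\Big)^{1/d}\le c ,
\end{align*}
and
\[
t_*=\tau\ln c,\qquad t_\vol=\tau\ln c_\vol,\qquad \Delta=(\tf-t_*)/\tau .
\]

\section{Bounds}

One finite-temperature inequality gives our lower bounds in terms of $c$. We
enlarge $\Omega$, if necessary, so that it exceeds all normal frequencies of the
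initial and final traps. Let $\omega_-$ be the least frequency of the initial
wells.

\begin{proposition}\label{pr:key}
Let $0<E\le E_0$, $\nu\ge0$, $W>0$ and $0<\epsilon<1/2$, and put
$E'=(1-2\epsilon)^2e^{\nu\tf-\Delta}E$. Every protocol satisfies
\begin{equation}\label{key}
\Pro\big(\Hf(x_{\tf})\ge E'\ \text{or}\ \mathcal E\ge W\big)\ge
\frac{|X_E|}{Z}\exp\Big[-\beta E-
\Big(\frac{\nu\tau}{2}\sqrt{\beta W}+\sqrt\ell\,\Big)^2\Big],
\end{equation}
where
\[
\ell=-\ln\min_j\pi_j+2d\ln\Big[\frac1\epsilon\Big(1+
\frac{\Omega}{\omega_-\sqrt c}\,e^{(\Omega+(\nu+\gamma)/2)\tf}\Big)\Big].
\]
For $\nu=0$ the alternative $\mathcal E\ge W$ may be omitted.
\end{proposition}

\begin{proof}
Replace the friction in \eqref{LK} by $\gamma-\nu$ and freeze the path of $B$.
The equation becomes an ordinary differential equation for $(q,p-B)$, and its
time-$\tf$ map $\Phi$ is a diffeomorphism. Tangent vectors obey
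\[
\delta\dot q=\delta p,\qquad
\delta\dot p=-(\gamma-\nu)\,\delta p-(\partial_q^2U)\,\delta q .
\]
Since the Hessian is symmetric, $\Phi$ multiplies $\varpi$ by
$\kappa=e^{(\nu-\gamma)\tf}$, a standard fact \cite{BO}. Moreover,
$\Omega^2|\delta q|^2+|\delta p|^2$ grows at a rate of at most $2(\Omega+\nu)$.
Hence, whatever the noise path,
\[
\|\Phi(x)-\Phi(x')\|_\f\le L\,\|x-x'\|_j,\qquad
L=(\Omega/\omega_-)\,e^{(\Omega+\nu)\tf}.
\]

The map $\kappa^{-1/2}\Phi$ embeds $X_{(1-\epsilon)^2E}$ symplectically. By the
definition of $c$ and scaling, this set contains a point $x^*$, say in well $j$,
with $\|\Phi(x^*)\|_\f\ge(1-\epsilon)\sqrt{c\kappa E}$. The $\|\cdot\|_j$-ball
about $x^*$ of radius $\epsilon\sqrt E/(1+L/\sqrt{c\kappa})$ lies in $X_E$, and
$\Phi$ maps it into $\{\Hf\ge E'\}$. It fills at least a fraction $e^{-\ell}$ of
$X_E$. This holds for every noise path.

Let $\Pro_0$ be the law of \eqref{LK} started uniformly in $X_E$. Let $\Pro_\nu$
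be the law with the same start, but with friction $\gamma-\nu$ until the
accumulated dissipation reaches $W$, and $\gamma$ afterwards. Under $\Pro_\nu$
either the threshold is reached or the final point is $\Phi(x_0)$. So the event
$A$ in \eqref{key} has $\Pro_\nu(A)\ge e^{-\ell}$.

By Girsanov's theorem, $\dd\Pro_\nu/\dd\Pro_0$ is the exponential of a
martingale minus half its quadratic variation, and this half is at most
$v=\nu^2\tau^2\beta W/4$. Its $\alpha$-th moment is therefore at most
$e^{\alpha(\alpha-1)v}$ for $\alpha>1$. H\"older's inequality gives
\[
-\ln\Pro_0(A)\le\inf_{\alpha>1}\Big(\alpha v+\frac{\alpha\,\ell}{\alpha-1}\Big)
=(\sqrt v+\sqrt\ell)^2 .
\]
Finally, the initial density is at least $Z^{-1}e^{-\beta E}$ on $X_E$. For
$\nu=0$ no change of measure is needed.
\end{proof}

\section{Evolution between Gaussian states}

We first keep the temperature fixed and impose the boundary conditions of
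\cite{MGS}.

\begin{theorem}\label{th:gauss}
Let the initial trap be harmonic $(N=1$, $E_0=\infty)$. Suppose that a protocol
produces $\rho_\f$, or any final density bounded by a multiple of $\rho_\f$.
Then $\tf>t_*$ and, as $W\to\infty$,
\begin{equation}\label{tail}
\ln\Pro(\mathcal E\ge W)\ge
-\beta W\,\frac{(\tf-t_*)(\tf-t_*+\tau)}{\tf^2}-o(W).
\end{equation}
If $a_1=0$, $K_1$ is a multiple of the identity and $t_*>0$, then the threshold
and the order of \eqref{tail} are sharp. For every $\tf>t_*$ a quadratic
protocol produces $\rho_\f$, and for $\tf$ near $t_*$ it can be chosen with
$\ln\Pro(\mathcal E\ge W)\le-b\,\beta W(\tf-t_*)+o(W)$, where $b>0$ does not
depend on $\tf$.
\end{theorem}

\begin{proof}
In \eqref{key} take $y=\nu\tf>\max(\Delta,0)$ and $W=uE$, and let $E\to\infty$
with everything else fixed. The right side is
$\exp[-\beta E(1+\nu^2\tau^2u/4)+o(E)]$. By hypothesis, the first alternative
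has probability at most $e^{-\beta E'+o(E)}$. This is negligible in comparison
when $1+\nu^2\tau^2u/4<e^{y-\Delta}$ and $\epsilon$ is small. Letting $u$
increase to its limit, we obtain
\[
\limsup_{W\to\infty}\frac{-\ln\Pro(\mathcal E\ge W)}{\beta W}\le
\frac{\tau^2}{\tf^2}\,\frac{y^2}{4(1-e^{\Delta-y})}.
\]
The left side is positive, since Gronwall's inequality gives
$\mathcal E\le C(1+|x_0|^2+\sup|B|^2)$. If $\Delta\le0$, the right side tends to
zero as $y\downarrow0$. Hence $\Delta>0$. The choice $y=2\Delta$ and the
inequality $\Delta/(1-e^{-\Delta})\le1+\Delta$ give \eqref{tail}.

Now let $K_1=\omega^2\,\mathrm{Id}$. Gromov's non-squeezing theorem
\cite{Gromov} says that a ball embeds into an ellipsoid only if it does so
linearly. Thus $c=\max_k\omega_{\f,k}/\omega$, where $\omega_{\f,k}^2$ are the
eigenvalues of $K_\f$. We treat each principal axis by inverse engineering, as
in \cite{CCGT}. Under a stiffness $k(t)$, let $\sigma^2/\beta$ be the position
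variance and $J/\beta^2$ the determinant of the covariance matrix. Then
\[
\dot J=2\gamma(\sigma^2-J),\qquad
\ddot\sigma+\gamma\dot\sigma+k\sigma=J/\sigma^3,\qquad
\beta\langle p^2\rangle=\dot\sigma^2+J/\sigma^2 .
\]
Any smooth $\sigma>0$ determines $J$ and $k$. It solves the problem if it runs
from $1/\omega$ to $1/\omega_{\f,k}$, has zero slope at both ends, and satisfies
\[
2\gamma\int_0^{\tf}e^{2\gamma t}\sigma^2\,\dd t
=e^{2\gamma\tf}\omega_{\f,k}^{-2}-\omega^{-2}.
\]
For $\tf>t_*$ the right side is positive on every axis, so such a $\sigma$
exists.

As $\Delta\downarrow0$, the right side is of order $\Delta$ on the stiffest axes
and of order one on the others. On the stiffest axes we take a plateau of height
of order $\sqrt\Delta$ between two ramps whose duration is a small multiple of
$\Delta$. This gives $\beta\langle\mathcal E\rangle=O(1/\Delta)$. Since
$\mathcal E$ is a nonnegative quadratic form in centred Gaussian variables,
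$\ln\Pro(\mathcal E\ge W)\le-W/(2\langle\mathcal E\rangle)+o(W)$.
\end{proof}

For example, stiffening an isotropic trap along one axis has $t_*=d\,t_\vol$.
No anharmonic protocol can use the friction on the other $d-1$ axes to finish
this exact transition sooner.

\section{Low temperature limit}

For a family of protocols indexed by $\beta$, define the \emph{error exponent}
\[
I(E)=\liminf_{\beta\to\infty}\;-\beta^{-1}\ln\Pro\big(\Hf(x_{\tf})\ge E\big).
\]
It measures how rarely the particle ends with enough energy to cross a barrier
of height $E$. The target equilibrium has $I(E)=E$. The optimal transport bound
of \cite{MGS} on the heat tends, as $\beta\to\infty$, to
\[
\mathcal Q_{\mathrm{OT}}=\frac1{\tau\tf}\sum_{j=1}^N\pi_j|a_j|^2 .
\]

\begin{theorem}\label{th:low}
Let $E_0<\infty$ and $\tf>0$.

(a) If $\Omega=o(\beta)$, then $I(E)\le e^{\Delta}E$ whenever
$0<e^\Delta E<E_0$.

(b) For every $\epsilon>0$ there is a protocol, independent of $\beta$, with
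\[
I(E)\ge\min(e^\Delta E,E_0)-\epsilon\quad\text{for all }E>0,\qquad
\lim_{\beta\to\infty}\mathcal Q\le\mathcal Q_{\mathrm{OT}}+\epsilon .
\]
\end{theorem}

Part (a) is Proposition~\ref{pr:key} with $\nu=0$ and $\epsilon\downarrow0$,
because $\ell=o(\beta)$ and $|X_E|/Z$ is of order $\beta^d$. The next three
sections prove part (b). We first draw the consequences.

Call a family with $\Omega=o(\beta)$ \emph{$\epsilon$-accurate} if
$I(E)\ge E-\epsilon$ for all $E\le E_0$. For $\tf<t_*$ there is no such family
once $\epsilon$ is small. For $\tf\ge t_*$ there is one for every $\epsilon$,
and the least limiting heat tends to $\mathcal Q_{\mathrm{OT}}$ as
$\epsilon\downarrow0$. Indeed, accuracy forces $q_{\tf}=O(\sqrt\epsilon)$ with
probability tending to one, and
$\mathcal E\ge\gamma|q_{\tf}-q_0|^2/\tf$ gives the matching lower bound. In this
sense the bound of \cite{MGS} can be replaced by $+\infty$ below $t_*$ and
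cannot be improved above it.

\emph{Erasure.} Let all the traps be isotropic with the same frequency. Then $c$
is the packing constant of $N$ equal balls in a ball. Two disjoint symplectic
balls need a ball of twice their capacity \cite{Gromov}, while $2^d$ balls can
fill it up to arbitrarily small loss \cite{MP}. Hence
\[
t_*=\tau\ln2\qquad\text{for }2\le N\le2^d,
\]
whereas $t_\vol=(\tau/d)\ln N$. Erasing one bit takes as long as erasing $d$
bits stored in the same particle. For $d=2$ one has \cite{Gromov,MP,Biran}
\[
c=2,\ 2,\ 2,\ \tfrac52,\ \tfrac52,\ \tfrac83,\ \tfrac{17}6\quad
\text{for }N=2,\dots,8,\qquad c=\sqrt N\quad\text{for }N\ge9 .
\]
General ball packings for $d\ge3$ are the subject of the preprint \cite{OAI},
which we do not use.

\emph{Rounding a planar trap.} Let $d=2$, and let a harmonic trap with
frequencies $(\omega/a,\omega)$, $a\ge1$, be changed into one with frequencies
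$(\omega,\omega)$. Then $c_\vol=\sqrt a$, and $c$ is the function computed by
McDuff and Schlenk \cite{McS}. With $g_0,g_1,g_2,\dots=1,1,2,5,13,\dots$ the
alternate Fibonacci numbers,
\[
c=\begin{cases}
a\,g_n/g_{n+1}, & (g_{n+1}/g_n)^2\le a\le g_{n+2}/g_n,\\
g_{n+2}/g_{n+1}, & g_{n+2}/g_n\le a\le(g_{n+2}/g_{n+1})^2 .
\end{cases}
\]
These infinitely many steps accumulate at $a=(7+3\sqrt5)/2$, and $c=\sqrt a$ for
$a\ge289/36$. In particular the minimal time equals $\tau\ln2$ on the whole
interval $2\le a\le4$.

Quadratic protocols of any frequency need the time $\tau\ln a$. To see this,
write $x_{\tf}=Mx_0+\xi$, with $\xi$ Gaussian and independent of $x_0$. The
matrix $e^{\gamma\tf/2}M$ is symplectic, and a linear symplectic embedding of
one ellipsoid into another cannot decrease any of its ordered symplectic radii
\cite{HZ}. So $\|Mx\|_\f^2\ge ae^{-\gamma\tf}\|x\|_1^2$ for some $x\ne0$. The
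Gaussian tail along the top singular direction of $M$ then gives
$I(E)\le e^{\gamma\tf}E/a$. Anharmonic protocols are thus strictly faster for
$a>2$, and twice as fast at $a=4$, although both end states are Gaussian.

\section{Controllability}

From now on we rescale $x$ and $\beta$ so that $E_0=1$. We call an event
\emph{negligible} if its probability is $O(e^{-\beta})$.

The first lemma says that a potential can realize any symplectic map, combined
with the full contraction due to friction, while suppressing the noise. It uses
the scaling transformation of \cite{LR} and resonant driving of an oscillator,
as in \cite{GP}.

\begin{lemma}\label{le:real}
Let $G$ be a symplectic diffeomorphism of $\R^{2d}$, let $A$ be compact, and let
$T>2\eta>0$. There is a protocol on $[0,T]$, independent of $\beta$, such that
outside a negligible set of noise paths every trajectory starting in $A$
satisfies
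\[
|x_T-e^{-\gamma T/2}G(x_0)|\le\eta .
\]
Moreover, $q_t$ stays within $\eta$ of the segment $[0,q_0]$ for $t\le\eta$, of
the origin for $\eta\le t\le T-\eta$, and of the segment $[0,q_T]$ for
$t\ge T-\eta$. If $G(0)=0$, we can arrange that $\partial_qU(0,t)=0$.
\end{lemma}

\begin{proof}
The maps $(G(ux)-G(0))/u$ join $G-G(0)$ to its linear part, and the linear
symplectic group is connected. Hence $G$ is the time-one map of a smooth
Hamiltonian $h(x,u)$, $0\le u\le1$, with $\partial_xh(0,u)=0$ if $G(0)=0$. By
$C^2$ approximation on a large ball, we may take $h$ to be a polynomial in $x$
of some degree $D$. This changes the time-one map on $A$ arbitrarily little.

Let $R_\theta$ be the $2\pi$-periodic frictionless flow in the potential
\[
V_0(Q)=\tfrac12\sum_k\omega_k^2Q_k^2,\qquad\omega_k=(D+1)^{k-1}.
\]
With $z_k=Q_k+iP_k/\omega_k$, this flow is
$Q_k(\theta)=(z_ke^{-i\omega_k\theta}+\bar z_ke^{i\omega_k\theta})/2$. For
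multi-indices with $|\alpha+\alpha'|\le D$, uniqueness of expansions in base
$D+1$ gives
\[
\frac1{2\pi}\int_0^{2\pi}Q(\theta)^{\alpha+\alpha'}
e^{i\omega\cdot(\alpha-\alpha')\theta}\,\dd\theta
=2^{-|\alpha+\alpha'|}\binom{\alpha+\alpha'}{\alpha}z^\alpha\bar z^{\alpha'}.
\]
Therefore there is a real $V(Q,\theta,u)$, polynomial in $Q$ and $2\pi$-periodic
in $\theta$, whose average along $R_\theta$ is $h$. It has no linear term if $h$
has none. We cut $V$ off for large $|Q|$, which leaves the average unchanged on
a ball containing the trajectories of $h$ from $A$ in its interior.

For small $s_0>0$, choose a smooth $s(t)$ that falls monotonically from $1$ to
$s_0$ on $[0,s_0^3]$, stays constant, and rises monotonically to
$e^{-\gamma T/2}$ on $[T-s_0^3,T]$. We require $\dot s=0$ at both ends and
continuous dependence on $s_0$. Put
\[
\theta(t)=\int_0^te^{-\gamma t'}s(t')^{-2}\,\dd t' .
\]
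Since $\theta(T)\to\infty$ as $s_0\downarrow0$, there is a sequence of values
$s_0\to0$ with $\theta(T)=2\pi n$, $n\to\infty$. Define
\[
U=-\frac{\ddot s+\gamma\dot s}{2s}\,|q|^2
+\frac{e^{-2\gamma t}}{s^2}\,\mathcal V\big(q/s,\theta(t)\big),\qquad
\mathcal V(Q,\theta)=V_0(Q)+\frac{V(Q,\theta,\theta/2\pi n)}{2\pi n}.
\]
The substitution $q=sQ$, $p=\dot sQ+e^{-\gamma t}P/s$ turns \eqref{LK} exactly
into
\[
\dd Q=P\,\dd\theta,\qquad
\dd P=-\partial_Q\mathcal V\,\dd\theta+se^{\gamma t}\,\dd B .
\]

Pass to $y=R_\theta^{-1}(Q,P)$ and $u=\theta/2\pi n\in[0,1]$. The drift of $y$
is bounded, Lipschitz in $(y,u)$ uniformly in $n$, and periodic in
$\theta=2\pi nu$. On the ball above, its average is the Hamiltonian field of
$h$. The noise term is a Gaussian martingale with total variance at most
\[
C\beta^{-1}\int_0^Ts^2\,\dd t=O(s_0^2/\beta).
\]
For any $\eta'>0$ and all large $n$, its supremum is below $\eta'$ outside a
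negligible event. First-order averaging and Gronwall's inequality then keep $y$
within $C(\eta'+1/n)$ of the trajectory of $h$, with $C$ independent of $n$. At
the final time $R_\theta$ is the identity and $x_T=e^{-\gamma T/2}y(1)$. This
proves the first claim.

On the same event $(Q,P)$ is bounded uniformly in $n$. Thus $q=O(s_0)$ between
the ramps. On each ramp $\theta$ advances by at most $s_0$, so $Q$ changes by
$O(s_0)$. Since $q=sQ$, the claims on $q_t$ follow.
\end{proof}

\section{Packing the wells}

The definition of $c$ provides an embedding of one energy level. We need a
global map that respects all levels at once. We begin with the standard
extension principle \cite{Schlenk}, in the form that we use.

\begin{lemma}\label{le:ext}
Let $\phi_j$ be symplectic embeddings, with disjoint images, of finitely many
disjoint compact convex bodies $A_j\subset\R^{2d}$. Some symplectic
diffeomorphism of $\R^{2d}$ agrees with $\phi_j$ on $A_j$ for every $j$.
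\end{lemma}

\begin{proof}
On each $A_j$ use coordinates centred at an interior point. The embeddings
$\phi_j(ux)/u$ have disjoint images for $0<u\le1$. As $u\downarrow0$ the images
recede from one another, and up to translation the maps converge smoothly to
linear ones. For small $u$ we can therefore deform each map into a translation
without collisions, and then move the translates to prescribed distant
positions. The same applies to the inclusions, so the two families are isotopic.
The isotopy has a generating Hamiltonian on each piece, and cutting these off
gives the claim.
\end{proof}

\begin{lemma}\label{le:nest}
Let $c'>c$, $0<r_0<1$ and $Y=\{\Hf<c'\}$. There are disjoint open convex cones
$C_j\subset\R^d\setminus\{0\}$ with apex $0$, points $b_j\in C_j$ with
$b_j+D_j\subset C_j\times\R^d$, and a symplectic diffeomorphism $G$ with
$G(0)=0$, such that the sets
\[
S_r=\bigcup_{j=1}^N\big([0,b_j]\cup(b_j+rD_j)\big)
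\]
satisfy $G(S_r)\subset rY$ for all $r_0\le r\le1$.
\end{lemma}

\begin{proof}
Choose narrow disjoint cones, with $b_j$ far out on their axes. By the
definition of $c$, the ellipsoids $b_j+D_j$ embed disjointly into $Y$. After a
Hamiltonian diffeomorphism supported in $Y$, the images miss the origin. Apply
Lemma~\ref{le:ext}, adding a small ball about the origin that is mapped
identically. We obtain a symplectic diffeomorphism $\phi$ that fixes $0$ and
maps the ellipsoids into $Y$.

\emph{Bringing the segments into $Y$.} Take a smooth radial isotopy $\psi_u$,
not necessarily symplectic, with $\psi_0=\mathrm{id}$ and
$\psi_1\phi(S_1)\subset Y$. We choose it to be the identity on a slightly
smaller copy of $Y$ whose interior contains the images of the ellipsoids. Let
$v_u$ be its velocity field. The one-form
$\alpha_u=(\psi_u\phi)^*(\varpi(v_u,\cdot))$ vanishes near the origin and near
the ellipsoids. Near the $j$-th segment define
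\[
k_u(x)=\int_0^{\hat x}\alpha_u+\alpha_u(\hat x)(x-\hat x),
\]
where $\hat x$ is the orthogonal projection of $x$ onto the line through $b_j$
and the integral runs along this line. This function vanishes near the origin.
It is constant near the part of the segment inside $b_j+D_j$, and we extend it
by that constant to a neighbourhood of $b_j+D_j$. After a cutoff, $k_u$ is a
smooth compactly supported function with $\dd k_u=\alpha_u$ at every point of
$S_1$. The flow of the Hamiltonian $k_u\circ(\psi_u\phi)^{-1}$ therefore agrees
with $\psi_u$ on $\phi(S_1)$. Composing $\phi$ with its time-one map, we may
assume that $\phi(S_1)\subset Y$ and $\phi(0)=0$.

\emph{Treating all levels.} Let $\chi_j$ be a smooth function, compactly
supported in $C_j$, that equals one near the projection of $b_j+D_j$. Let
$\zeta_r$ be the flow, in the parameter $r\in[r_0,1]$ and with
$\zeta_1=\mathrm{id}$, of the Hamiltonian $\sum_j\chi_j(q/r)\,b_j\cdot p$. It
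fixes the origin, preserves the rays through the $b_j$, and translates
$b_j+rD_j$ to $rb_j+rD_j$. Hence $\zeta_r(S_r)=rS_1$. The symplectic maps
\[
\Psi_r(x)=r\,\phi\big(\zeta_r(x)/r\big)
\]
thus satisfy $\Psi_1=\phi$, $\Psi_r(0)=0$ and $\Psi_r(S_r)=r\phi(S_1)$.

Let $h_r(y)$ be the Hamiltonian generating this family. Let $\chi$ be a cutoff
supported in $Y$ and equal to one near $\phi(S_1)$. Starting from $G_1=\phi$,
let $G_r$ follow the Hamiltonian $\chi(y/r)h_r(y)$ down to $r=r_0$, and set
$G=G_{r_0}$. If $x\in S_r$, the cutoff is inactive along its trajectory for all
parameters at least $r$. So $G_r(x)=\Psi_r(x)\in rY$. For smaller parameters the
flow is supported in $rY$, and the point remains there. Likewise
$G(0)=\Psi_{r_0}(0)=0$.
\end{proof}

\section{Optimal control}

We now prove Theorem~\ref{th:low}(b). A long first stage carries each well into
its own cone, and a short second stage applies $G$. The second stage is cheap
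because the centres of the wells enter it very close to the origin.

Fix $\epsilon_1>0$, $c'>c$ and $r_0$, and take $G$, $b_j$ and $C_j$ from
Lemma~\ref{le:nest}. Split $\tf=T_1+T_2$ with $T_2$ small, and put
$\lambda=e^{-\gamma T_1/2}$. The remaining choices are made in the following
order.

\emph{Second stage.} Apply Lemma~\ref{le:real}, with duration $T_2$ and accuracy
at most $\epsilon_1$, to the map $x\mapsto\lambda G(x/\lambda)$ on the closed
unit neighbourhood of $\lambda S_1$. The origin is a rest point of the resulting
protocol. So for all small $\eta>0$, the noiseless trajectories that start this
stage at $\lambda\eta b_j$ dissipate less than $\epsilon_1$ during it.

\emph{Moving the centres.} For such an $\eta$, let $F_j$ be a Hamiltonian
diffeomorphism with $F_j(b_j)=\eta b_j$, supported near the segment
$[\eta b_j,b_j]$. We take its support to lie in $C_j\times\R^d$, within distance
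$1/2$ of the segment, and in the open set $G^{-1}(r_0Y)$. Points moved by $F_j$
stay in this support, so
\begin{equation}\label{levels}
GF_j(b_j+rD_j)\subset rY,\qquad r_0\le r\le1 .
\end{equation}
Next choose smooth paths $z_j:[0,T_1]\to\R^d$ from $a_j$ to $\lambda\eta b_j$,
constant near both ends and pairwise distinct at all times, with
\[
\gamma\int_0^{T_1}|\dot z_j|^2\,\dd t\le\gamma|a_j|^2/T_1+\epsilon_1 .
\]
For small $\eta$, slight perturbations of uniform straight motion will do, since
collisions have codimension $d\ge2$.

\emph{First stage.} Apply Lemma~\ref{le:real} on $D_j$, with duration $T_1$ and
a very small accuracy $\eta'$, to the map $x\mapsto F_j(b_j+x)-\eta b_j$, which
fixes the origin. Call the protocol $\tilde U_j$, and put
\[
U_j(q,t)=\tilde U_j(q-z_j(t),t)-(\ddot z_j+\gamma\dot z_j)\cdot q .
\]
Under $U_j$, the difference $x-(z_j,\dot z_j)$ follows \eqref{LK} with potential
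$\tilde U_j$. Outside a negligible event, a trajectory starting at
$a_j+x\in a_j+D_j$ therefore ends within $\eta'$ of $\lambda F_j(b_j+x)$. Along
the way its position stays within $2\eta'$ of
\begin{itemize}
\item the projection of $a_j+D_j$, for $t\le\eta'$;
\item the point $z_j(t)$, for $\eta'\le t\le T_1-\eta'$;
\item the convex hull of the projection of $\lambda F_j(b_j+D_j)$, a compact
subset of $C_j$, for $t\ge T_1-\eta'$.
\end{itemize}
For small $\eta'$ these regions are disjoint for different $j$ at each time.
Using cutoffs we obtain a single protocol that equals $U_j$ near the $j$-th
region. By uniqueness it produces the same trajectories.

\emph{Estimates.} Outside a negligible event, a trajectory from $a_j+x$ ends
within $2\epsilon_1$ of $e^{-\gamma\tf/2}GF_j(b_j+x)$, provided $\eta'$ is small
enough. By \eqref{levels},
\[
\Hf(x_{\tf})\le e^{-\Delta}H_\iota(x_0)+\epsilon_2\qquad\text{for }x_0\in X_1,
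\]
where $\epsilon_2\to0$ as $c'\downarrow c$ and $r_0,\epsilon_1\downarrow0$.
Since $\Pro(H_\iota(x_0)\ge E)\le e^{-\beta E+o(\beta)}$ for $E\le1$, the bound
on $I$ follows.

The protocol does not depend on $\beta$ and its force is Lipschitz. By
Gronwall's inequality, $\mathcal Q$ converges to the $\pi_j$-average of the
dissipation along the noiseless trajectories from the $a_j$. These follow $z_j$
during the first stage. Hence
\[
\lim_{\beta\to\infty}\mathcal Q\le
\frac{\gamma}{T_1}\sum_j\pi_j|a_j|^2+2\epsilon_1 .
\]
Taking $T_2$ and $\epsilon_1$ small completes the proof. \qed

\section{Limit of large frequency}

Rigidity can be overcome by a protocol that cuts the wells into small pieces.
The cuts must leave only an exponentially small probability behind, and this is
possible as soon as $\Omega$ is of order $\beta$.

\begin{theorem}\label{th:stiff}
Let $E_0<\infty$ and $\Delta_\vol=(\tf-t_\vol)/\tau$. Every family of protocols
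has $I(E)\le e^{\Delta_\vol}E$ whenever $0<e^{\Delta_\vol}E<E_0$. For every
$\epsilon>0$ there is a family with $\Omega=O(\beta)$ such that
$I(E)\ge\min(e^{\Delta_\vol}E,E_0)-\epsilon$ for all $E>0$.
\end{theorem}

The first claim is the volume bound. For each noise path, the preimage of
$\{\Hf<E\}$ has the volume of $X_{e^{\Delta_\vol}E}$, so it misses a fixed
volume of any larger sublevel set. Volume contraction also shows that the
density is at most $e^{\gamma d\,\tf}/Z=O(\beta^d)$ at all times. For the second
claim we again set $E_0=1$ and use the following cut.

\begin{lemma}\label{le:cut}
Given a compact set $A$, a hyperplane $q_k=b$ and $0<\eta<1$, there are
$T\le\eta$, $\delta>0$ and protocols on $[0,T]$ with $\Omega=O(\beta)$ that have
the following property. If the initial density is $O(\beta^d)$, then outside a
negligible event every trajectory starting in $A$ satisfies
\[
|q_k(T)-b|\ge\delta,\qquad |q(T)-q(0)|\le\eta,\qquad
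|p_l(T)|\le|p_l(0)|+\eta\ \text{ for all }l .
\]
\end{lemma}

\begin{proof}
Take $b=0$. We apply no force to the other coordinates and drop the index $k$.
Let $v=1+\max_A|p|$ and $\Lambda=3\beta/T$, and put
$\chi(q)=4v\,\chi_0(\Lambda q/4v)$. Here $\chi_0$ is smooth, odd and
nondecreasing, equals the identity on $[-1/2,1/2]$, and equals $1$ on
$[2,\infty)$. Let $f(t)\in[0,1]$ be smooth, with $f(0)=f(T)=0$ and $f=1$ on
$[T/8,7T/8]$. The force
\[
-\partial_qU=(\dot f+\gamma f)\chi+f^2\chi\chi'
\]
has Lipschitz constant $O(\beta^2)$. In the variable $\tilde p=p-f\chi(q)$,
equation \eqref{LK} reads
\[
\dot q=f\chi(q)+\tilde p,\qquad
\dd\tilde p=-(\gamma+f\chi')\,\tilde p\,\dd t+\dd B .
\]
The damping coefficient is nonnegative, so integration by parts gives
$|\tilde p(t)|\le|p(0)|+2\sup|B|$. The same holds for the free momenta. For
small $T$ we have $2\sup|B|\le\eta$ outside a negligible event. Then
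$|\tilde p|\le v$ and all velocities are at most $5v$, which gives the last two
claims when $T$ is small.

Call $|q|\le2v/\Lambda$ the core. Outside the core, $|q|$ grows at speed at
least $v$ while $f=1$. It never decreases faster than $v$. A trajectory that is
outside the core at some time in $[T/8,T/2]$ therefore has
$|q(T)|\ge vT/4=\delta$.

Inside the core, and while $f=1$, the equations are linear, with
$\dot q=\Lambda q+\tilde p$ and $\tilde p$ evolving independently of $q$. Fix
$\tilde p(T/8)$ and the later noise increments. The values of $q(T/8)$ for which
the trajectory stays in the core until $T/2$ lie in an interval of length
$(4v/\Lambda)e^{-3\Lambda T/8}$. The remaining coordinates are bounded. The
state at time $T/8$ is independent of the later increments and has density
$O(\beta^d)$. So these trajectories have probability
$O(\beta^de^{-9\beta/8})$, which is negligible.
\end{proof}

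\begin{proof}[Proof of the second claim of Theorem~\ref{th:stiff}]
Consider initial points in $X_{1-\epsilon_1}$, and fix a grid of small mesh
$\mu$ in $\R^d$. All statements below hold outside a negligible event. The first
three steps can be made as short as we wish.

First, cut successively along the finitely many relevant hyperplanes of the
grid, taking each $\eta$ much smaller than the preceding gaps. The new state
$x_1=(q_1,p_1)$ has $H_\iota(x_1)\le H_\iota(x_0)+\mu$ and $|p_1|\le2$. Its
position lies in some cube $\Gamma$ of the grid, at distance at least
$\delta_1>0$ from the boundary.

Second, on each of the resulting disjoint convex sets apply the symplectic map
\[
(q,p)\mapsto(p+e_\Gamma,\ \bar q_\Gamma-q),
\]
where $\bar q_\Gamma$ is the centre of $\Gamma$ and the $e_\Gamma$ are lattice
vectors far apart. Lemmas~\ref{le:ext} and~\ref{le:real} realize this, in a
short time, with an error much smaller than $\delta_1$. The momentum now lies in
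a fixed compact subset of $(-\mu/2,\mu/2)^d$.

Third, cut along the grid again, with total error much smaller than $\delta_1$.
The momentum stays in a fixed compact subset of the same open cube, and the
position lies well inside a cube $e_\Gamma+\Gamma'$. The state therefore belongs
to one of finitely many disjoint compact boxes with sides less than $\mu$. The
box is labelled by the phase-space cell $\Gamma\times\Gamma'$, and $x_1$ is
within $\mu$ of this cell. Thus the minimum of $H_\iota$ on the cell is at most
$H_\iota(x_0)+O(\mu)$.

Finally, list the cells that meet $X_1$ in increasing order of $\min H_\iota$,
and list all phase-space cells in increasing order of $\max\Hf$. Translate the
box with the $i$-th label into the interior of the $i$-th cell of the second
list. We have $|X_E|=|\{\Hf\le c_\vol E\}|$ for $E\le1$. Counting cells
therefore shows that the translated box has
$\Hf\le c_\vol H_\iota(x_0)+o(1)$, uniformly as $\mu\to0$. Realize these
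translations by Lemmas~\ref{le:ext} and~\ref{le:real} in the remaining time,
which is arbitrarily close to $\tf$. This gives
\[
\Hf(x_{\tf})\le e^{-\Delta_\vol}H_\iota(x_0)+o(1),
\]
and the bound on $I$ follows as before. Only the cuts depend on $\beta$, and
their number is fixed, so $\Omega=O(\beta)$.
\end{proof}

\section{Conclusion}

For transitions from harmonic wells to a harmonic trap at low temperature, the
minimal duration is $\tau\ln c$ under control frequencies $o(\beta)$. It drops
towards the volume bound $\tau\ln c_\vol$ under frequencies of order $\beta$. In
the first regime, the optimal transport bound on the heat is sharp whenever the
transition is possible. At fixed temperature, the same constant $c$ obstructs
exact Gaussian transitions of bounded curvature and controls the tail of their
dissipation.

Our anharmonic protocols confine the final energy as tightly as the target does,
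to exponential accuracy, but they do not reproduce the target density exactly.
We give no bound on their frequency in terms of $\epsilon$, and no bound on the
heat in Theorem~\ref{th:stiff}. Whether exact transitions at fixed temperature
exist for every $\tf>t_*$ when the initial trap is anisotropic remains open.

\end{document}
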